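# ON THE NUMBER OF OPERATOR EVALUATIONS NEEDED FOR THE DETERMINISTIC MINIMIZATION OF A NON-CONVEX TIKHONOV FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a deterministic method must apply a compact linear operator and its adjoint in order to approximately minimize a Tikhonov functional with an $\ell_p$-penalty, $0<p<1$. All other computations are free. We assume that the singular values are at most $n^{-a}$, that the solution has at most $s$ nonzero entries and penalty at most $1/2$, and that the noise level and the regularization parameter satisfy $\delta^2\le\alpha/2$. The minimum is then at most $\alpha$. For fixed $K>1$ and small $\alpha$, the worst-case number of evaluations needed to reach the value $K\alpha$ has the exact order
$$\alpha^{-\gamma},\qquad \gamma=\frac{1-(1-2a)_+^s}{2a},$$
with $\gamma=s$ for $a=0$ and finite $s$. The lower bound needs no complexity-theoretic hypothesis and holds for injective operators. It covers the surrogate functional and TIGRA approaches of Ramlau and Zarzer, with any transformation of the functional. For $p=1$, in contrast, $O(\alpha^{-1/(2a+1)})$ evaluations suffice. The lower bound persists for randomized methods if the evaluations carry worst-case errors of order $\sqrt\alpha$ relative to their argument. With exact evaluations and finite $s$, randomization reduces the cost to $O(s^2\log(2s/\alpha))$.

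**Key words.** sparsity, non-convex regularization, inverse problem, lower bound, information-based complexity

**AMS subject classifications.** 65J20, 65J22, 65Y20, 90C26

## 1. Introduction.

We are concerned with a linear ill-posed equation $Ax=y$, where $A:\ell_2\to\ell_2$ is compact and only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. Sparse approximations of a solution $x^\dagger$ can be defined as global minimizers of
$$J_\alpha(x)=\|Ax-y^\delta\|^2+\alpha\|x\|_p^p,\qquad \|x\|_p^p=\sum_k|x_k|^p,\qquad 0<p<1. \tag{1.1}$$
Grasmair [11] and Zarzer [20] proved that this is a regularization method. Our aim is to find out how many applications of $A$ and $A^*$ it takes to carry it out.

Ramlau and Zarzer [19] approached (1.1) through the substitution $x=\mathcal N_{p,q}(\xi)=\{\operatorname{sgn}(\xi_k)|\xi_k|^{q/p}\}_k$. It makes the penalty convex and the operator nonlinear. They applied a surrogate functional iteration to obtain critical points. For $q=2$, they proposed to obtain global minimizers with the TIGRA method [18]. To support this, they verified a source condition whenever $x^\dagger$ is sparse and $A$ has the finite basis injectivity (FBI) property, i.e., is injective on finitely supported sequences. Iterative thresholding for (1.1) was analyzed in [3]. All these methods are deterministic, and they use the operator through products $Av$ and $A^*v$. Thus the question arises how efficient any method of this kind can be for sparse solutions and injective operators.

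The known negative results do not answer this question. In finite dimensions, the minimization of (1.1) is strongly NP-hard [4], and hardness of approximation for concave penalties was proven in [5]. A recent barrier for sparse least squares rests on the small-set expansion hypothesis [14]. Such results concern the arithmetic work for an explicitly given matrix, and their consequences depend on unproven hypotheses. In [21], designs are constructed on which separable penalties have poor local minimizers. Unconditional bounds on the number of matrix-vector products are available for linear equations and for convex problems [2, 8, 15, 17]. These bounds do not measure the effect of a non-convex penalty. We are not aware of an earlier sharp bound of this type for (1.1).

In this paper we assume that the singular values satisfy $\sigma_n(A)\le n^{-a}$ and that $x^\dagger$ has at most $s$ nonzero entries. We normalize $\|x^\dagger\|_p^p\le1/2$ and allow noise with $\delta^2\le\alpha/2$. We show that the best deterministic method needs, in the worst case, of the order of $\alpha^{-\gamma}$ evaluations to find a point with $J_\alpha\le K\alpha$. Here $K>1$ is fixed and
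$$\gamma=\gamma(a,s)=\begin{cases}1+(1-2a)+\dots+(1-2a)^{s-1}, & 0\le a<1/2,\\ 1/(2a), & a\ge1/2.\end{cases} \tag{1.2}$$
The exponent does not depend on $p\in(0,1)$. For $a>0$ and $s\to\infty$, it tends to $1/(2a)$. The cost is then comparable to the number of singular values that may exceed $\sqrt\alpha$.

As an example, let $\alpha=2\delta^2$ and $a=1/4$, which is the decay known from two-dimensional tomography. For $s=1,2,3,\dots$, the worst-case costs in this class have the orders $\delta^{-2},\delta^{-3},\delta^{-7/2},\dots$. For $p=1$, we show that $O(\delta^{-4/3})$ evaluations suffice regardless of $s$.

Our results count evaluations only. The methods attaining the upper bounds solve non-convex auxiliary problems exactly, and we make no claim about their arithmetic cost. Moreover, the hard examples depend on $\alpha$ and on the method.

In Section 2 we fix the problem and the notion of cost. Section 3 introduces an operator on a tree, from which the lower bound is derived in Section 4. Section 5 contains the matching methods, the main theorem, and the comparison with $p=1$. Randomized methods are treated in Section 6.

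All spaces are real, and $\|\cdot\|$ is the norm of $\ell_2$. We write $e_k$ for the unit vectors and $P_U$ for the orthogonal projection onto $U$. We frequently use $\|x\|\le\|x\|_1\le\|x\|_p$. Unless stated otherwise, $c$, $C$, and $\alpha_0$ are positive constants that depend on $p$, $K$, and $a$. They depend on $s$ only if $a=0$.

## 2. Minimization methods and their cost.

Let $0<\alpha\le1$, $K>1$, $a\ge0$, and $s\in\mathbb N\cup\{\infty\}$. The combination $a=0$, $s=\infty$ is excluded except in Corollary 4.3.

**DEFINITION 2.1.** *The class $\mathcal C(a,s,\alpha)$ consists of the pairs $(A,y^\delta)$ such that $A$ is compact with*
$$\sigma_n(A)\le n^{-a},\qquad n\in\mathbb N, \tag{2.1}$$
*and such that some $x^\dagger$ with at most $s$ nonzero entries satisfies*
$$\|x^\dagger\|_p^p\le 1/2,\qquad \|Ax^\dagger-y^\delta\|^2\le\alpha/2 .$$

The functional $J_\alpha$ is weakly sequentially lower semicontinuous on $\ell_2$ and has bounded sublevel sets. Hence it has a global minimizer. On $\mathcal C(a,s,\alpha)$ we have $\min J_\alpha\le J_\alpha(x^\dagger)\le\alpha$.

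**PROBLEM 2.2.** *Given $(A,y^\delta)\in\mathcal C(a,s,\alpha)$, find $\hat x$ with $J_\alpha(\hat x)\le K\alpha$.*

Every point with $J_\alpha(\hat x)\le K\min J_\alpha$ solves this problem. For $\alpha=2\delta^2$, the problem amounts to finding a point with residual $O(\delta)$ and bounded penalty.

**DEFINITION 2.3.** *A deterministic method with $m$ evaluations knows $y^\delta$ and all parameters. In each of $m$ steps, it selects some $v\in\ell_2$ and requests either $Av$ or $A^*v$. Afterwards it returns some $\hat x\in\ell_2$. The requests and the output are arbitrary functions of $y^\delta$ and the previous answers. We denote by $m_K(a,s,\alpha)$ the least $m$ for which such a method solves Problem 2.2 on the whole class.*

The vectors $v$ may have infinite support. We may assume that the rules of a method are defined for all conceivable answers, by extending them arbitrarily.

## 3. Properties of a tree operator $A_0$.

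Our examples describe a unit flow from the root of a tree to its leaves. As in branched transport [10], the concave penalty makes it expensive to split the flow. The operator $A_0$ also charges for any flow that arrives at a leaf. In Section 4 we remove this charge at one hidden leaf. We set $\beta=(2-p)/(1-p)$.

**DEFINITION 3.1.** *Let $N_0=1,N_1,\dots,N_d$ be such that each $N_{j+1}/N_j$, $j<d$, is an integer not less than $2$, and put $N_{d+1}=N_d$. Let $0<\tau_0\le\dots\le\tau_d$ and $\kappa_j=(4K/\tau_j)^\beta$. We call these parameters admissible if*
$$\sum_{j=1}^d\tau_j^p\le\frac12\qquad\text{and}\qquad 2^{4a+5}\,\alpha\kappa_jN_{j+1}\le N_j^{1-2a},\quad 0\le j\le d. \tag{3.1}$$

Given admissible parameters, consider the tree with root $o$ in which each vertex of level $j<d$ has $N_{j+1}/N_j$ children. It has $N_d$ leaves. We label the first unit vectors of the data space by the vertices, level by level, and call them $f_v$. In the same way, the first unit vectors $e_v$ of the solution space are labeled by the vertices $v\ne o$.

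For $x\in\ell_2$, put $z_o=1$ and $z_v=x_v/\tau_j$ if $v$ has level $j\ge1$. Let $w_j=\tau_j\sqrt{\alpha\kappa_j}$. We define $y^\delta=w_0f_o$ and
$$(A_0x-y^\delta)_v=w_j\Big(\sum_{u\text{ child of }v}z_u-z_v\Big)\qquad\text{for $v$ of level } j. \tag{3.2}$$
The remaining coordinates of the two spaces are matched one to one. On these, $A_0$ acts diagonally, with the entry $2^{-a-2}n^{-a-1}$ in row $n$.

The operator $A_0$ is linear and compact. It is also injective: $A_0x=0$ forces $x$ to vanish at the leaves and then at all other vertices in turn.

For a leaf $l$, let $x^{[l]}$ have the entries $\tau_1,\dots,\tau_d$ along the path from the root to $l$, and zeros elsewhere. Then
$$\|x^{[l]}\|_p^p\le1/2,\qquad A_0x^{[l]}-y^\delta=-w_df_l. \tag{3.3}$$

We first show that no element with a moderate penalty fits the data.

**LEMMA 3.2.** *If $\|x\|_p^p\le K$, then $\|A_0x-y^\delta\|\ge2\sqrt{K\alpha}$.*

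*Proof.* Let $\theta_j=(\tau_j/(4K))^{1/(1-p)}\le1$. Since $\beta=2+p/(1-p)$, we have $w_j^2=16K^2\alpha\,\theta_j^{-p}$. Call a vertex $v\neq o$ of level $j$ heavy if $|x_v|>\theta_j$, and light otherwise. A light vertex satisfies
$$|z_v|\le |x_v|^p\,\theta_j^{1-p}/\tau_j=|x_v|^p/(4K).$$

Let $H$ consist of the root and all vertices that can be reached from it through heavy vertices only. Let $\partial H$ be the set of vertices outside $H$ whose parent is in $H$. These vertices are light. By telescoping,
$$\sum_{v\in H}\Big(z_v-\sum_{u\text{ child of }v}z_u\Big)=1-\sum_{u\in\partial H}z_u\ge\frac34 .$$
Denoting the level of $v$ by $j(v)$, we also have
$$\sum_{v\in H}w_{j(v)}^{-2}\le\frac{1+\|x\|_p^p}{16K^2\alpha}\le\frac1{8K\alpha}.$$
Now (3.2) and the Cauchy–Schwarz inequality give $\|A_0x-y^\delta\|^2\ge\frac9{16}\cdot8K\alpha\ge4K\alpha$. □

The second condition in (3.1) controls the singular values.

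**LEMMA 3.3.** *If $E$ has rank at most one and $\|E\|\le2\sqrt{\alpha\kappa_d}$, then $A_0+E$ satisfies (2.1).*

*Proof.* Let $r_n$ be the $n$th row of $A_0$, and suppose that it belongs to a vertex of level $j$. Then $n\le N_0+\dots+N_j\le2N_j$. The monotonicity of the $\tau_j$ and (3.1) yield
$$\|r_n\|^2\le2\alpha\kappa_j\frac{N_{j+1}}{N_j}\le2^{-4a-4}N_j^{-2a}\le2^{-2a-4}n^{-2a}.$$
The last bound holds for the diagonal rows as well. Every column of $A_0$ has at most two nonzero entries, so
$$\sum_{i\ge n}\langle r_i,x\rangle^2\le\sum_{i\ge n}\|r_i\|^2\sum_{k\in\operatorname{supp}r_i}x_k^2\le2^{-2a-3}n^{-2a}\|x\|^2 .$$
The first $n-1$ rows have rank less than $n$, and hence $\sigma_n(A_0)\le2^{-a-1}n^{-a}$.

Condition (3.1) for $j=d$ gives $\alpha\kappa_d\le2^{-5}$. Thus $\|E\|\le1/2$ and $\sigma_1(A_0+E)\le1$. For $n\ge2$, we have $\sigma_n(A_0+E)\le\sigma_{n-1}(A_0)\le n^{-a}$. □

It remains to make the number of leaves large.

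**LEMMA 3.4.** *For $\alpha\le\alpha_0$, there are admissible parameters with $d\le s$, $\kappa_d\le C$, and $N_d\ge c\,\alpha^{-\gamma}$.*

*Proof.* We take $\tau_j^p=2^{j-d-2}$. Then the first condition in (3.1) holds, and $\kappa_d$ depends only on $p$ and $K$. There is a number $\nu\ge1$, depending only on $p$, $K$, and $a$, with
$$2^{4a+5}\kappa_j\le2^{\nu(d-j+1)},\qquad 0\le j\le d.$$
Put $L=\log_2(1/\alpha)$, which we may assume to be large, and $N_j=2^{n_j}$. It suffices to find $d\le s$ and integers $0=n_0<n_1<\dots<n_d=n_{d+1}$ with $n_d\ge\gamma L-C$ and
$$n_{j+1}-(1-2a)n_j\le L-\nu(d-j+1),\qquad0\le j\le d. \tag{3.4}$$

For $a=0$, take $d=s$ and $n_j=j\lfloor L-\nu(s+1)\rfloor$ for $j\le d$. For $a\ge1/2$, take $d=1$ and $n_1=\lfloor(L-2\nu)/(2a)\rfloor$. In both cases the requirements are immediate.

Now let $0<a<1/2$. Set
$$b=1-2a,\qquad \gamma_j=\frac{1-b^j}{2a},\qquad d=\min\{s,\lceil\sqrt L\,\rceil\},$$
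and
$$u_j=\gamma_jL-\frac{\nu+1}{2a}\Big(d-j+1+\frac1{2a}\Big),\qquad0\le j\le d+1 .$$
Let $n_j=\lfloor u_j\rfloor$ for $1\le j\le d$. We have $u_{j+1}\ge u_j+1$, and $u_1\ge1$ for large $L$. Hence $n_0<\dots<n_d$. From $\gamma_{j+1}=1+b\gamma_j$ we obtain
$$u_{j+1}-bu_j=L-(\nu+1)(d-j+1).$$
Since $n_{j+1}\le u_{j+1}$ and $n_j\ge u_j-1$ for $0\le j\le d$, this implies (3.4).

Finally, $n_d\ge\gamma_dL-C$. The difference $(\gamma-\gamma_d)L$ vanishes if $d=s$. Otherwise it is at most $Lb^{\sqrt L}/(2a)$, which is bounded. □

## 4. A lower bound for deterministic methods.

We now modify $A_0$ in a way that a given method cannot notice. This is the resisting oracle principle; see [17]. We combine it with the fact that a subspace of small dimension is almost orthogonal to some unit vector $e_k$. The same fact underlies the negative result on deterministic $\ell_2$-recovery in [7].

**PROPOSITION 4.1.** *Let admissible parameters be given, let $0<\delta^2\le\alpha/2$, and consider a deterministic method with $m$ evaluations, where*
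$$m+1\le\frac{\delta^2}{2\alpha\kappa_d}\,N_d. \tag{4.1}$$
*Then there are a leaf $l$ and an injective compact operator $A$ with (2.1) and $\|Ax^{[l]}-y^\delta\|\le\delta$ for which the output $\hat x$ satisfies $J_\alpha(\hat x)>K\alpha$. Moreover,*
$$\|\hat x-x\|\ge\frac1{2\sqrt{\kappa_d}}\qquad\text{whenever } J_\alpha(x)\le\alpha .$$

*Proof.* Run the method on $(A_0,y^\delta)$. Let $V$ be the span of its output $\hat x$ and of the vectors to which $A_0$ was applied. Let $W$ be the span of the vectors to which $A_0^*$ was applied. Then
$$\sum_{l\text{ leaf}}\big(\|P_Ve_l\|^2+\|P_Wf_l\|^2\big)\le\dim V+\dim W\le m+1 .$$
By (4.1) and $\kappa_d\ge16/\tau_d^2$, some leaf $l$ satisfies
$$\|P_Ve_l\|^2+\|P_Wf_l\|^2\le\frac{\delta^2}{2\alpha\kappa_d}\le\frac{\tau_d^2}{64}. \tag{4.2}$$
Put $h=e_l-P_Ve_l$ and $g=f_l-P_Wf_l$, so that $\|h\|,\|g\|\le1$. For $t>0$, define
$$A_tx=A_0x+t\langle h,x\rangle g .$$

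We first choose $t$. Since $\|x^{[l]}\|\le1$, we have $\langle h,x^{[l]}\rangle\ge\tau_d-\|P_Ve_l\|\ge\frac78\tau_d$. Therefore
$$t_*:=\frac{w_d}{\langle h,x^{[l]}\rangle}\le\frac87\sqrt{\alpha\kappa_d}.$$
By (3.3) and (4.2),
$$\|A_{t_*}x^{[l]}-y^\delta\|^2=w_d^2\|P_Wf_l\|^2\le\tau_d^2\delta^2/2<\delta^2 .$$

The operator $A_t$ fails to be injective for at most one $t>0$. Indeed, as $A_0$ is injective, a nonzero element of the kernel of $A_t$ can be normalized by $\langle h,x\rangle=1$, and then $A_0x=-tg$. If $x'$ belongs to $t'$ in the same way, then $t'x=tx'$, and hence $t'=t$.

Thus we can choose $t\le2\sqrt{\alpha\kappa_d}$ close to $t_*$ such that $A=A_t$ is injective and $\|Ax^{[l]}-y^\delta\|\le\delta$. Lemma 3.3 gives (2.1).

We have $A=A_0$ on $V$ and $A^*=A_0^*$ on $W$. Consequently, the method receives the same answers for $A$ as for $A_0$ and returns the same $\hat x$. In addition, $A\hat x=A_0\hat x$. If $\|\hat x\|_p^p>K$, then $J_\alpha(\hat x)>K\alpha$ because of the penalty. Otherwise this inequality follows from Lemma 3.2.

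Finally, let $J_\alpha(x)\le\alpha$. Then $\|x\|_p^p\le1$, and Lemma 3.2 gives
$$t|\langle h,x\rangle|\ge\|A_0x-y^\delta\|-\|Ax-y^\delta\|\ge\sqrt\alpha .$$
Since $\langle h,\hat x\rangle=0$, we conclude that $\|x-\hat x\|\ge\sqrt\alpha/t\ge1/(2\sqrt{\kappa_d})$. □

**THEOREM 4.2.** *Let $\alpha\le\alpha_0$ and $0<\delta^2\le\alpha/2$. Consider a deterministic method with $m$ evaluations, where*
$$m+1\le c\,\frac{\delta^2}{\alpha}\,\alpha^{-\gamma}.$$
*Then there is a pair in $\mathcal C(a,s,\alpha)$, with an injective operator, a finitely supported $x^\dagger$, and noise level $\delta$, for which*
$$J_\alpha(\hat x)>K\alpha\ge K\min J_\alpha .$$
*The output $\hat x$ has distance at least $c$ from $x^\dagger$ and from every global minimizer.*

*Proof.* Apply Proposition 4.1 with the parameters of Lemma 3.4, and set $x^\dagger=x^{[l]}$. □

If we prescribe neither a decay rate nor a bound on the support, then no polynomial estimate is possible.

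**COROLLARY 4.3.** *With constants depending only on $p$ and $K$, we have*
$$m_K(0,\infty,\alpha)\ge\exp\big(c\,\alpha^{-p(1-p)/(2-p)}\big)\qquad\text{for }\alpha\le\alpha_0 .$$

*Proof.* Take $N_j=2^j$ and $\tau_j=(2d)^{-1/p}$ for $0\le j\le d$. For $a=0$, these parameters are admissible if $2^6\alpha(4K)^\beta(2d)^{\beta/p}\le1$. This allows $d\ge c\,\alpha^{-p/\beta}$ and implies $\kappa_d\le1/\alpha$. By Proposition 4.1 with $\delta^2=\alpha/2$, a successful method has $m+1>\alpha2^d/4$. □

**REMARK 4.4.** For a linear operator, each step of the iterations (5.3) and (6.2) in [19] uses one product with $A$ and one with $A^*$. Theorem 4.2 therefore applies to both algorithms. It continues to apply if the transformation, the initial guess, the step sizes, or the sequence of regularization parameters are chosen in any other deterministic way from the data and the evaluations. Our examples satisfy the hypotheses considered there: compact linear operators fulfill conditions (4.1)–(4.3) of [19], injectivity implies the FBI property, and the source condition follows from [19, Proposition 6.3].

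**REMARK 4.5.** The source condition just mentioned reads $\xi^\dagger=\mathcal G'(\xi^\dagger)^*\omega$, where $\mathcal G=A\circ\mathcal N_{p,2}$ and $x^\dagger=\mathcal N_{p,2}(\xi^\dagger)$. The analysis of TIGRA in [18] also requires the product of $\|\omega\|$ and the Lipschitz constant $L_{\mathcal G}$ of $\mathcal G'$ to be less than one. This is not verified in [19]. It fails for $\xi^\dagger\ne0$ on every set containing $0$ and $\xi^\dagger$, because $\mathcal G'(0)=0$ implies
$$\|\xi^\dagger\|\le\|\mathcal G'(\xi^\dagger)\|\,\|\omega\|\le L_{\mathcal G}\|\xi^\dagger\|\,\|\omega\| .$$
Hence that analysis provides no upper bound for our problem.

## 5. Two minimization strategies of optimal order.

### 5.1. Enlarging the support: the case $a<1/2$.

The first strategy enlarges a finite index set, in the spirit of adaptive Galerkin methods [6]. The following lemma tells us which indices to add.

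**LEMMA 5.1.** *Let $\Lambda\subset\mathbb N$ be finite, and let $U$ be the span of $y^\delta$ and the $Ae_k$, $k\in\Lambda$. Write $x=x'+x''$, where $x'$ is the restriction of $x$ to $\Lambda$. If $x''\ne0$ and $J_\alpha(x)\le\min\{\alpha,J_\alpha(x')\}$, then some $k\in\operatorname{supp}x''$ satisfies $\|P_UAe_k\|\ge\sqrt\alpha/5$.*

*Proof.* Put $r=Ax'-y^\delta\in U$, $\rho=\|Ax''\|$, and $\mu=\|x''\|_p^p$. From $J_\alpha(x)\le\alpha$ we get $\mu\le1$, hence $\|x''\|_1\le\mu$, and also $\|r\|\le\sqrt\alpha+\rho$. The inequality $J_\alpha(x)\le J_\alpha(x')$ means that
$$\rho^2+\alpha\mu\le-2\langle r,Ax''\rangle . \tag{5.1}$$
Let $M$ be the supremum of $\|P_UAe_k\|$ over $k\in\operatorname{supp}x''$. Then
$$\frac\mu2(\rho+\sqrt\alpha)^2\le\rho^2+\alpha\mu\le2M\mu(\rho+\sqrt\alpha).$$
Thus $M\ge\sqrt\alpha/4$, and the assertion follows. □

This suggests the following algorithm.

> **Input:** $y^\delta$, $\alpha$, $s$; set $\Lambda_0=\emptyset$.
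>
> **Iterate:** For $j=0,1,\dots$
> - Let $U_j$ be the span of $y^\delta$ and the $Ae_k$, $k\in\Lambda_j$.
> - Set $\Lambda_{j+1}=\{k:\|P_{U_j}Ae_k\|\ge\sqrt\alpha/5\}$.
> - If $j+1=s$ or $\Lambda_{j+1}=\Lambda_j$, set $\Lambda=\Lambda_{j+1}$ and stop.
>
> **Output:** a minimizer $\hat x$ of $J_\alpha$ among the sequences supported in $\Lambda$.

**PROPOSITION 5.2.** *Let $0\le a<1/2$. On $\mathcal C(a,s,\alpha)$, the algorithm uses at most $C\alpha^{-\gamma}$ evaluations and yields $J_\alpha(\hat x)\le J_\alpha(x^\dagger)$. If some global minimizer has at most $s$ nonzero entries, in particular if $s=\infty$, then $\hat x$ is a global minimizer.*

*Proof.* By induction, the sets $\Lambda_j$ are nested. If $\{u_i\}$ is an orthonormal basis of $U_j$, then
$$\|P_{U_j}Ae_k\|^2=\sum_i(A^*u_i)_k^2 .$$
Hence the algorithm needs only $A^*y^\delta$ and the vectors $Ae_k$ and $A^*Ae_k$ for $k\in\Lambda$. These are $2\,\#\Lambda+1$ evaluations.

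Put $M_j=1+\#\Lambda_j$ and $b=1-2a$. By Ky Fan's maximum principle,
$$\sum_k\|P_{U_j}Ae_k\|^2=\sum_i\|A^*u_i\|^2\le\sum_{n\le M_j}n^{-2a}\le\frac{M_j^b}{b}.$$
Therefore $M_{j+1}\le26M_j^b/(b\alpha)$. Since $M_0=1$, we obtain
$$M_j\le\Big(\frac{26}{b\alpha}\Big)^{1+b+\dots+b^{j-1}}\le C\alpha^{-\gamma}\qquad\text{for }j\le s .$$
This proves the bound on the cost. It also shows that the algorithm stops when $s=\infty$.

Now let $x$ have at most $s$ nonzero entries and $J_\alpha(x)\le\alpha$. Suppose that no restriction of $x$ to a subset of its support has a smaller value of $J_\alpha$. By Lemma 5.1, each step adds an index from $\operatorname{supp}x$ until all of them are present. Hence $\operatorname{supp}x\subset\Lambda$ and $J_\alpha(\hat x)\le J_\alpha(x)$. This applies to every global minimizer with at most $s$ nonzero entries. For finite $s$, it also applies to a restriction of $x^\dagger$ with the smallest value of $J_\alpha$. □

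### 5.2. Projecting the residual: the case $a>0$.

The second strategy minimizes a sequence of lower bounds for $J_\alpha$, as in cutting plane methods [13].

> **Input:** $y^\delta$, $\alpha$, $n$; set $W_0=\operatorname{span}\{y^\delta\}$.
>
> **Iterate:** For $i=1,\dots,n$
> - Let $x^i$ be a global minimizer of $J^i(x)=\|P_{W_{i-1}}Ax-y^\delta\|^2+\alpha\|x\|_p^p$.
> - Set $W_i=W_{i-1}+\operatorname{span}\{Ax^i\}$.
>
> **Output:** an iterate $\hat x$ with the smallest value of $J_\alpha$.

The functional $J^i$ is determined by the values of $A^*$ on $W_{i-1}$. Thus $2n+1$ evaluations suffice. Since $y^\delta\in W_{i-1}$, we have $J^i\le J^{i+1}\le J_\alpha$ and
$$J_\alpha(x^i)=J^i(x^i)+\varepsilon_i^2,\qquad\varepsilon_i=\operatorname{dist}(Ax^i,W_{i-1}). \tag{5.2}$$
We estimate the $\varepsilon_i$ by a determinant argument of the kind used for greedy reduced bases [9].

**LEMMA 5.3.** *Assume (2.1), and let $v^1,\dots,v^n\in\ell_2$. Let $d_i$ be the distance of $Av^i$ from the span of $Av^1,\dots,Av^{i-1}$. Then*
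$$\min_i d_i\le(3/n)^a\Big(\prod_{i=1}^n\|v^i\|\Big)^{1/n}.$$

*Proof.* The product of the $d_i$ is the volume of the parallelepiped spanned by the $Av^i$. The operator $A$ multiplies $n$-dimensional volumes by at most $\sigma_1(A)\cdots\sigma_n(A)\le(n!)^{-a}$. The assertion follows from Hadamard's inequality and $n!\ge(n/3)^n$. □

**PROPOSITION 5.4.** *Let $a>0$. On $\mathcal C(a,s,\alpha)$, the second algorithm yields*
$$J_\alpha(\hat x)\le\min J_\alpha+(3/n)^{2a}.$$

*Proof.* We have $J^i(x^i)\le\min J_\alpha\le\alpha$, and hence $\|x^i\|\le1$. Apply Lemma 5.3 with $v^i=x^i$. Since $\varepsilon_i\le d_i$, the claim follows from (5.2). □

Together with Section 4, the two strategies give our main result.

**THEOREM 5.5.** *Let $0<p<1$, $K>1$, $a\ge0$, and $s\in\mathbb N\cup\{\infty\}$, with $s<\infty$ if $a=0$. Let $\gamma$ be given by (1.2). Then*
$$c\,\alpha^{-\gamma}\le m_K(a,s,\alpha)\le C\,\alpha^{-\gamma}\qquad\text{for }0<\alpha\le\alpha_0 .$$
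*For $a>0$, the constants are independent of $s$. The same bounds hold if the class is restricted to injective operators and finitely supported solutions.*

*Proof.* The lower bound is Theorem 4.2 with $\delta^2=\alpha/2$. For $a<1/2$, the upper bound is Proposition 5.2. For $a\ge1/2$, use Proposition 5.4 with $n=\lceil3((K-1)\alpha)^{-1/(2a)}\rceil$. □

### 5.3. Comparison with the case $p=1$.

For a convex penalty, the iterates of the second algorithm can be kept close to each other. To this end we select elements of minimal norm, as in Haugazeau's method [12].

**PROPOSITION 5.6.** *If $p=1$ in (1.1) and in Definition 2.1, then Problem 2.2 can be solved deterministically with $C\alpha^{-1/(2a+1)}$ evaluations, where $C$ depends only on $K$ and $a$.*

*Proof.* In the second algorithm, let $x^i$ instead be the element of minimal $\ell_2$-norm in $\{x:J^i(x)\le\alpha\}$. These sets are closed, convex, and decreasing, and they contain $x^\dagger$. With $x^0=0$ and $v^i=x^i-x^{i-1}$, the projection inequality gives
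$$\sum_{i=1}^n\|v^i\|^2\le\sum_{i=1}^n\big(\|x^i\|^2-\|x^{i-1}\|^2\big)\le1 .$$
Hence the geometric mean of the $\|v^i\|$ is at most $n^{-1/2}$. Moreover, $\varepsilon_i=\operatorname{dist}(Av^i,W_{i-1})\le d_i$. Lemma 5.3 and (5.2) now yield $J_\alpha(\hat x)\le\alpha+9^an^{-2a-1}$. □

We have $1/(2a+1)<\gamma(a,s)$ whenever $a>0$ or $s\ge2$. In all these cases, the exponent of the cost is constant for $0<p<1$ and drops at $p=1$.

## 6. Randomized methods.

A randomized method is a random choice of a method from Definition 2.3. Its power depends on the accuracy of the evaluations. We say that these have *accuracy $\eta$* if each answer may deviate from $Av$ or $A^*v$ by an arbitrary vector of norm at most $\eta\|v\|$. For $\eta$ of order $\sqrt\alpha$, the lower bound of Theorem 5.5 remains valid, even for exact data.

**PROPOSITION 6.1.** *Let $\alpha\le\alpha_0$ and $0<\eta^2\le\alpha$. Suppose that a randomized method with $m$ evaluations of accuracy $\eta$ solves Problem 2.2 with probability at least $1/2$, whatever the evaluation errors, for all pairs in $\mathcal C(a,s,\alpha)$ with injective $A$ and $y^\delta=Ax^\dagger$. Then*
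$$m\ge c\,\frac{\eta^2}{\alpha}\,\alpha^{-\gamma}.$$

*Proof.* Take the parameters of Lemma 3.4 and $t=\sqrt{\alpha\kappa_d}$. For a leaf $l$, let
$$A^{[l]}x=A_0x+t\,x_lf_l .$$
This is $A_0$ with the row of $l$ replaced by zero. It satisfies (2.1) by Lemma 3.3, and $A^{[l]}x^{[l]}=y^\delta$. It is also injective: an element of its kernel vanishes off the path to $l$ by induction from the leaves, and then on the path by induction from the root.

For $A^{[l]}$, we prescribe the following admissible answers. If the argument $v$ of a request satisfies $t|v_l|\le\eta\|v\|$, where $v_l$ is its coordinate labeled by $l$, we return the answer for $A_0$. Otherwise we return the exact answer.

Fix the random choices, and run the method on $A_0$ with exact answers. Let $\hat x$ be its output. Each request violates $t|v_l|\le\eta\|v\|$ for at most $t^2/\eta^2$ leaves. Hence, for all but $mt^2/\eta^2$ leaves, the run on $A^{[l]}$ also returns $\hat x$.

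If $\hat x$ solves Problem 2.2 for $A^{[l]}$, then $\|\hat x\|_p^p\le K$. Lemma 3.2 then gives $t|\hat x_l|\ge\sqrt{K\alpha}$, so that $|\hat x_l|\ge\kappa_d^{-1/2}$. This is possible for at most $K\kappa_d^{p/2}$ leaves. Taking the expectation of the number of leaves for which the method succeeds, we arrive at
$$\frac{N_d}2\le\frac{m\alpha\kappa_d}{\eta^2}+K\kappa_d^{p/2}.$$
Since $\kappa_d\le C$ and $N_d\ge c\,\alpha^{-\gamma}$, the assertion follows. □

For exact evaluations, the situation is different. We first locate a finite set of relevant indices and then compress the residual by a Gaussian matrix. The second step is the usual sketching of a sparse regression problem; cf. [16]. We use two facts.

(i) If $\zeta$ is uniformly distributed on $[-1,1]$ and $u,v$ are vectors with $v\neq0$, then $\mathbb P(\|u+\zeta v\|\le\theta)\le\theta/\|v\|$. Indeed, the event confines $\zeta$ to an interval of length at most $2\theta/\|v\|$.

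(ii) Let $G$ be an $M\times n$ matrix with independent centered Gaussian entries of variance $1/M$, and let $0<\epsilon<1$. On a fixed subspace of dimension at most $D$, the estimate $\big|\|Gu\|^2-\|u\|^2\big|\le\epsilon\|u\|^2$ holds for all $u$ with probability at least $1-2\exp(C_\epsilon D-c_\epsilon M)$; see [1, Lemma 5.1].

**PROPOSITION 6.2.** *Let $s<\infty$. There is a randomized method with at most $Cs^2\log(2s/\alpha)$ exact evaluations that solves Problem 2.2 with probability at least $7/10$ for each pair in $\mathcal C(a,s,\alpha)$. Here $C$ depends only on $K$.*

*Proof.* Let $x$ be a restriction of $x^\dagger$ with the smallest value of $J_\alpha$. The symbols $\zeta_i$ denote independent uniform variables on $[-1,1]$, drawn anew at each use.

*Step 1: the indices.* Starting from $\Lambda_0=\emptyset$, compute for $j=0,\dots,s-1$
$$z=A^*\Big(\zeta_0y^\delta+A\sum_{i\in\Lambda_j}\zeta_ie_i\Big),\qquad\Lambda_{j+1}=\Lambda_j\cup\Big\{k:|z_k|\ge\frac\alpha{40s}\Big\}.$$
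This takes $2s$ evaluations. Since $\|A\|\le1$ and $\|y^\delta\|\le2$, we have $\|z\|^2\le5(1+\#\Lambda_j)$. Thus $\Lambda=\Lambda_s$ satisfies
$$1+\#\Lambda\le(1+8000s^2/\alpha^2)^s. \tag{6.1}$$

Suppose that $\operatorname{supp}x\not\subset\Lambda_j$, and decompose $x$ with respect to $\Lambda_j$ as in Lemma 5.1. By (5.1) and $\|x''\|_1\le\mu$, some $k\in\operatorname{supp}x''$ has $|(A^*r)_k|\ge\alpha/2$. Since $\|x'\|_1\le1$, one of the numbers $(A^*y^\delta)_k$ and $(A^*Ae_i)_k$, $i\in\Lambda_j$, has modulus at least $\alpha/4$. By (i), the index $k$ enters $\Lambda_{j+1}$ with conditional probability at least $1-1/(10s)$. Hence $\operatorname{supp}x\subset\Lambda$ with probability at least $9/10$.

*Step 2: truncation of the data.* Fix $\epsilon\in(0,1)$ with $\frac{1+\epsilon}{1-\epsilon}+4\epsilon^2\le K$. Let $Q_n$ be the projection onto the first $n$ coordinates. Evaluate $u=A\sum_{i\in\Lambda}\zeta_ie_i$, and take the least $n\ge1$ with
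$$\|(I-Q_n)u\|\le\epsilon\sqrt\alpha/10,\qquad\|(I-Q_n)y^\delta\|\le\epsilon\sqrt\alpha .$$
Let $n_*$ be the largest integer, if there is one, for which $\|(I-Q_{n_*})Ae_i\|>\epsilon\sqrt\alpha$ for some $i\in\Lambda$. The event $n\le n_*$ implies $\|(I-Q_{n_*})u\|\le\epsilon\sqrt\alpha/10$. By (i), its probability is at most $1/10$. Outside this event,
$$\|(I-Q_n)(Av-y^\delta)\|\le2\epsilon\sqrt\alpha\qquad\text{for all }v\in X, \tag{6.2}$$
where $X$ is the compact set of all $v$ with $\|v\|_p\le1$ that have at most $s$ nonzero entries, all with indices in $\Lambda$.

*Step 3: compression.* The vectors $Q_n(Av-y^\delta)$, $v\in X$, lie in at most $(1+\#\Lambda)^s$ subspaces of dimension at most $s+1$. By (6.1), we can choose $M\le Cs^2\log(2s/\alpha)$ such that the estimate in (ii) holds on all of them with probability at least $9/10$. The operator $GQ_nA$ is obtained from $M$ evaluations of $A^*$. Let $\hat x$ minimize
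$$\tilde J(v)=\|GQ_n(Av-y^\delta)\|^2+\alpha\|v\|_p^p$$
over $X$. With probability at least $7/10$, all three steps succeed. Then $x\in X$, and (6.2) gives
$$J_\alpha(\hat x)\le\frac{\tilde J(\hat x)}{1-\epsilon}+4\epsilon^2\alpha\le\frac{1+\epsilon}{1-\epsilon}J_\alpha(x)+4\epsilon^2\alpha\le K\alpha .\qquad\square$$

To summarize, on the classes considered here no transformation of (1.1) can bring the worst-case cost of a deterministic method below the order $\alpha^{-\gamma}$, and this order is attained. It can be undercut by randomization, provided that the evaluations are sufficiently accurate. We do not know whether the factor $\delta^2/\alpha$ in Theorem 4.2 can be removed. In particular, the deterministic cost for exact data together with exact evaluations remains open.
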